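# An inverse-square law for the memory of maximum-entropy dynamic random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse dynamic random graph that maximizes entropy given the mean degree and the mean persisting degree of every vertex. These constraints fix the mean lifetime of each vertex's links, and we ask how long the memory of the resulting graph is. It turns out to be far longer than the constraints require. If the prescribed lifetimes follow any unbounded distribution with finite moments, then the degree autocovariance of the large-graph limit has decay exponent exactly 2. For regular light tails, such as exponential or Gaussian ones, we find its exact asymptotics on $N$ vertices up to lag $N^{1/2-\delta}$, and we show that the relaxation time is $N^{1/2+o(1)}$. We also identify the decay exponent for heavy tails, and give sharp conditions under which bounded lifetimes guarantee short memory.

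## 1. Introduction

An evolving network is often known only through summaries per vertex, such as how many neighbors a vertex has and how many it retains from one time step to the next. The maximum-entropy principle turns such summaries into a stochastic model. That model is then used to predict quantities that were not measured, among them the time the network needs to forget its past.

Garlaschelli, Mandjes, Pijpers and Wang [6] analyze the estimator of this model for a fixed number of vertices $N$ and a growing observation horizon $T$. Their central limit theorem rests on the geometric decay of each edge's autocovariance. The decay rates are not prescribed, however: they come out of the entropy maximization. This prompts the question studied here. *If the data say that the vertices of a large network renew their links quickly, does the fitted graph forget quickly?*

In general it does not. Suppose that all mean degrees are equal, and that the prescribed mean lifetime of the links of vertex $i$ is $L_i$, where the $L_i-1$ are independent exponential variables with mean $m$. No $L_i$ exceeds $O(\log N)$, and the constraints can be met by a graph with relaxation time $O(\log^2N)$. We prove that the degree autocovariance of the maximum-entropy graph nevertheless satisfies
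$$\Gamma_N(t)\sim\frac23\,\frac{\kappa^2m^2}{t^2}\qquad\text{for }1\ll t\le N^{1/2-\delta},$$
where $\kappa>0$ is a constant defined in §2.5. Its relaxation time is $N^{1/2+o(1)}$.

Two lines of research are relevant to this result.

**(a)** The first concerns memory in dynamic graphs. Clemente, Tessone and Garlaschelli [4] introduced the model, solved it through one-dimensional Ising chains, and expressed the relaxation times in terms of the Lagrange multipliers. The covariance matrix in [6] is likewise given in terms of the multipliers. Neither work determines these quantities from the constraints for large $N$. It is classical that a mixture of geometric decays can produce a power law, provided that the mixing distribution has a power law near 1; see Granger [7]. Here nothing of that kind is assumed, and the difficulty is to find the mixing distribution that the entropy selects.

**(b)** The second concerns condensation in static ensembles. Barvinok [1] found that one large row and column can make an entry of the maximum-entropy contingency table diverge. Dittmer, Lyu and Pak [5] proved a sharp transition for margins taking two values. Lyu and Mukherjee [8] obtained phase diagrams and a limit theory for *tame* margins, whose multipliers stay away from the boundary. Condensation in weighted networks is studied in [11]. The dichotomy in our Theorem 3(ii) is the dynamic analogue of this transition. It has the same critical value after a change of variables, and its proof borrows the comparison of extreme rows used in [5]. Our main results concern the regime that is not tame, where a continuum of multipliers accumulates at the boundary. We know of no earlier determination of the law of this accumulation.

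There are three theorems. Theorem 3 treats bounded lifetimes. Theorem 4 gives the decay exponent for every unbounded lifetime distribution, without regularity conditions. Theorem 6 gives the exact asymptotics for light tails. Its proof reduces the $2N$ moment equations to a nonlocal logistic equation, which we show to have only one bounded solution.

Section 2 sets up the model and derives its large-$N$ limit. Section 3 establishes the theorems, each of which is stated at the end of its derivation. Section 4 works out examples.

## 2. Framework and preliminaries

We introduce the graph process, the constraints and the maximum-entropy distribution. We then bound the multipliers and pass to the limit. Throughout, $N$ is large, and $c,C$ are positive constants that depend neither on $N$ nor on the running variables. We write $\asymp$ for equality up to such constants and $\sim$ for a ratio tending to 1. Sums over $i\ne j$ run over ordered pairs.

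### 2.1. Dynamic random graph

The edge indicators $A_{ij}(t)=A_{ji}(t)$ are independent stationary Markov chains on $\{0,1\}$. Put
$$p_{ij}=\mathbb E A_{ij}(t),\qquad q_{ij}=\mathbb E[A_{ij}(t)A_{ij}(t+1)],\qquad b_{ij}=p_{ij}-q_{ij}.$$
Dropping the indices, the transition probabilities are $\mathfrak p_{01}=b/(1-p)$ and $\mathfrak p_{10}=b/p$, and we set $\eta=\mathfrak p_{01}+\mathfrak p_{10}$. An edge has autocovariance $p(1-p)(1-\eta)^t$. The degree autocovariance averaged over the vertices, and the relaxation time, are therefore
$$\Gamma_N(t)=\frac1N\sum_{i\ne j}p_{ij}(1-p_{ij})(1-\eta_{ij})^t,\qquad t_{\rm rel}=\max_{i\ne j}\frac1{\eta_{ij}}.$$
We write $\bar k_i(T)$ for the degree of $i$ averaged over $T$ consecutive steps.

### 2.2. Constraints

We are given numbers $k_i>h_i>0$, which may depend on $N$, and we require
$$\sum_{j\ne i}p_{ij}=k_i,\qquad \sum_{j\ne i}q_{ij}=h_i.\tag{1}$$
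With observed time averages on the right, these are the moment equations of [6]. Put
$$b_i=k_i-h_i,\qquad \rho_i=h_i/k_i,\qquad L_i=k_i/b_i.$$
Vertex $i$ acquires $b_i$ links per step on average, so $L_i$ is the mean lifetime of its links. We always assume the following.

**(A)** For a fixed $K$, we have $1/K\le k_i\le K$ for all $i$, and both $\sum_ib_i$ and $\sum_ih_i$ are at least $N/K$.

### 2.3. Probability distribution

The maximum-entropy distribution gives edge $ij$ a factor $x_ix_j$ for each step at which it is present, and a factor $y_iy_j$ for each step over which it persists. We use the parameters $x_i$ and $z_i=x_iy_i$. As in [6, §3.1], we work with the long-horizon version of this distribution. With $x=x_ix_j$ and $z=z_iz_j$, the edge is then the chain determined by
$$x=\frac{\mathfrak p_{01}\mathfrak p_{10}}{(1-\mathfrak p_{01})^2},\qquad z=\frac{1-\mathfrak p_{10}}{1-\mathfrak p_{01}}.$$
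Put $\Delta=\sqrt{(1-z)^2+4x}$ and $\lambda=(1+z+\Delta)/2=1/(1-\mathfrak p_{01})$. Then
$$p=\frac12-\frac{1-z}{2\Delta},\qquad p(1-p)=\frac x{\Delta^2},\qquad b=\frac{x}{\lambda\Delta},\qquad \frac qp=\frac z\lambda,\qquad \eta=\frac\Delta\lambda.\tag{2}$$

We need three consequences.

**(E1)** We have $x\ge\mathfrak p_{01}\mathfrak p_{10}\ge b^2/p$. If $p\le1/4$, then $\mathfrak p_{01}\le4p/3\le1/3$, so $x\le3p$.

**(E2)** If $z\ge1$, then $p\ge1/2$. If $z<1$, put $\varepsilon=x/(1-z)^2$. Then $p=\frac12(1-(1+4\varepsilon)^{-1/2})$, so $\frac14\min\{1,\varepsilon\}\le p\le\varepsilon$. For $\varepsilon\le1$,
$$p=\varepsilon\,(1+O(\varepsilon)),\qquad b=\frac{x}{1-z}(1+O(\varepsilon)),\qquad \eta=(1-z)(1+O(\varepsilon)).$$

**(E3)** If $x\le1/4$, then
$$\eta\ge\sqrt x,\qquad -x\le1-\eta\le z,\qquad 0\le\min\{1,z\}-q/p\le\sqrt x.$$
The first bound follows from $\eta\ge\max\{\mathfrak p_{01},2(1-\mathfrak p_{01})\sqrt x\}$. The second follows from $-\mathfrak p_{01}\mathfrak p_{10}\le1-\eta\le1-\mathfrak p_{10}$, and the third from $0\le\lambda-\max\{1,z\}\le\sqrt x$.

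We next check that (1) has a unique solution. For positive $r_i$ with sum $\Sigma>2\max_i r_i$, Brewer's array [3]
$$r_{ij}=r_ir_j\Big(\frac1{\Sigma-2r_i}+\frac1{\Sigma-2r_j}\Big)\Big/\Big(1+\sum_l\frac{r_l}{\Sigma-2r_l}\Big)\tag{3}$$
satisfies $\sum_{j\ne i}r_{ij}=r_i$. Applied to $(b_i)$ and $(h_i)$, it gives arrays $b^0_{ij}\asymp b_ib_j/N$ and $q^0_{ij}\asymp h_ih_j/N$. Consider
$$\sum_{i<j}\Big(\log\lambda(x_ix_j,z_iz_j)-b^0_{ij}\log(x_ix_j)-q^0_{ij}\log(z_iz_j)\Big)$$
as a function of the $\log x_i$ and $\log z_i$.

In the variables $(\log x,\log z)$, the function $\log\lambda$ is convex, being a limit of normalized log-partition functions. Its gradient $(b,q)$ is injective, so the convexity is strict. Moreover, $\log\lambda\ge\max\{0,\frac12\log x,\log z\}$, and $(b^0_{ij},q^0_{ij})$ is interior to the triangle with corners $(0,0)$, $(\frac12,0)$, $(0,1)$. The sum is therefore strictly convex and coercive. Its unique critical point is the solution of (1).

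### 2.4. Bounds on the multipliers

Put $\xi_i=\sqrt N\,x_i$. Let $I$ consist of the $\lceil N/(8K^2)\rceil$ vertices with the largest $x_i$, and let $x_*=\min_{i\in I}x_i$. Pairs meeting $I$ contribute at most $N/(2K)$ to $\sum_{i\ne j}b_{ij}\ge N/K$. Cauchy–Schwarz and (E1), applied to the other pairs, give
$$(N/2K)^2\le KN\cdot N^2x_*^2,$$
so $x_*\ge c/\sqrt N$.

Every vertex $i$ has some $j\in I\setminus\{i\}$ with $p_{ij}\le C/N$. By (E1), $x_ix_*\le C/N$, and hence $\xi_i\le C$. A second use of Cauchy–Schwarz gives $b_i^2\le k_i\sum_jx_ix_j\le C\xi_i$.

Finally, suppose that $L_i,L_j\le s$ and $z_i,z_j\ge1-\mu$. Then (E2) gives $p_{ij}\ge c\min\{1,1/(Ns^4\mu^2)\}$. Since mean degrees are at most $K$, this limits the number of such vertices. We have proved the following.

**Lemma 1.** *We have $c/L_i^2\le\xi_i\le C$. For $s\ge1$ and $0<\mu\le1$,*
$$\#\{i:L_i\le s,\ z_i\ge1-\mu\}\le C(1+Ns^4\mu^2).$$

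### 2.5. The sparse limit

In this subsection we also assume:

**(B)** The empirical law of $(k_i,L_i)$ converges weakly to the law of a pair $(k,L)$ with $1<L<\infty$.

Write $b=k/L$ and $h=k-b$. For a finite measure $\nu$ on $[0,1)$, put
$$M_\ell=\int w^\ell\,\nu(dw),\qquad F_n(z)=\int\frac{\nu(dw)}{(1-zw)^n},\qquad\Lambda=\frac{F_2}{F_1},\qquad V(\mu)=\nu\big((1-\mu,1)\big).$$

**(a) Limit equations.** By Lemma 1, the fraction of vertices with $z_i\ge1-\mu$ vanishes when $N\to\infty$ and then $\mu\to0$. Along a subsequence, the empirical law of $(k_i,L_i,\xi_i,z_i)$ thus converges to that of some $(k,L,\xi,z)$ with $z<1$. Let $\nu=\mathbb E[\xi;\,z\in\cdot\,]$.

Multiply the first equation of (1) by a nonnegative bounded continuous function of $(k_i,L_i,\xi_i,z_i)$, and average over $i$. Let $J=\{i:z_i<1-\mu\}$, where $1-\mu$ is not an atom of $z$. Pairs outside $J\times J$ contribute $O(|J^c|/N)$. On $J\times J$, (E2) gives $Np_{ij}=\xi_i\xi_j/(1-z_iz_j)^2+o(1)$ uniformly. Let $N\to\infty$ and then $\mu\to0$, and treat $b_{ij}$ in the same way. This gives, almost surely,
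$$k=\xi F_2(z),\qquad b=\xi F_1(z),\qquad\text{and so}\qquad L=\Lambda(z).\tag{4}$$
The same truncation gives
$$\Gamma_N(t)\to\Gamma(t):=\iint\frac{(zw)^t}{(1-zw)^2}\,\nu(dz)\nu(dw)=\sum_{\ell\ge t}(\ell-t+1)M_\ell^2.\tag{5}$$
It also gives $N^{-1}\sum_{i\ne j}(b_{ij}^2/p_{ij})(q_{ij}/p_{ij})^\ell\to M_\ell^2$. Thus $M_\ell^2$ is the rate per vertex at which links of duration $\ell+1$ are acquired.

**(b) Uniqueness.** Lemma 1 shows that $b|\log\xi|$ is bounded. By (4) we have $h\le zk$, so $z>0$ and $h|\log z|$ is bounded.

Take two solutions of (4) with these properties, coupled to have the same $(k,L)$. Mark the second by tildes, and an independent copy of the coupled pair by primes. Put $n_\ell=\xi\xi'(zz')^\ell$. Given the unprimed variables, $\sum_\ell n_\ell$ and $\sum_\ell\ell n_\ell$ have means $b$ and $h$, and the same holds for $\tilde n_\ell$. By symmetry between the two copies,
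$$\mathbb E\sum_\ell(n_\ell-\tilde n_\ell)\log(n_\ell/\tilde n_\ell)=0.$$
Every term is nonnegative, so $n_\ell=\tilde n_\ell$ almost surely. This forces $\xi=\tilde\xi$ and $z=\tilde z$.

**Proposition 2.** *Under (A) and (B), the empirical law of $(k_i,L_i,\xi_i,z_i)$ converges. Its limit is the unique solution of (4) with $0<z<1$ and $b|\log\xi|$ bounded, and (5) holds for every $t$.*

We write $\kappa=F_1(1)=\sum_\ell M_\ell$, which for now may be infinite.

We close with some identities. For any nonzero $\nu$ on $(0,1)$ we have $zF_n'=n(F_{n+1}-F_n)$. Cauchy–Schwarz gives $F_2^2\le F_1F_3$, and Chebyshev's association inequality gives $F_3-F_2\ge z(M_1/M_0)F_3$. Hence
$$z\Lambda'=\frac{2F_3}{F_1}-\Lambda-\Lambda^2,\qquad \frac{M_1}{M_0}\frac{F_3}{F_1}\le\Lambda'\le\frac2z\frac{F_3}{F_1}.\tag{6}$$
By Fubini's theorem, for $\ell\ge1$,
$$M_\ell=\int_0^1\ell(1-\mu)^{\ell-1}V(\mu)\,d\mu,\qquad F_3(1-\mu)=\int_0^\infty\frac{3(1-\mu)V(r)\,dr}{(\mu+(1-\mu)r)^4}.\tag{7}$$
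Since $V$ is monotone, the last integral is $\asymp\int_\mu^\infty V(r)r^{-4}dr$ for $\mu\le1/2$.

The constraints enter through the tail function
$$B(s)=\mathbb E[k/L;\ L>s].$$
As $\Lambda$ is strictly increasing, (4) yields
$$\int_{(1-\mu,1)}F_1\,d\nu=B\big(\Lambda(1-\mu)\big).\tag{8}$$
It is convenient to use a logarithmic scale. Put $S(\tau)=\Lambda(1-e^{-\tau})$ for $\tau\ge0$, and $S(\tau)=1$ for $\tau<0$. If $\kappa<\infty$, then (6)–(8) give, for $\tau\ge1$,
$$S'(\tau)\asymp e^{-\tau}W(\tau),\qquad\text{where}\quad W(\tau)=\int_{-\infty}^\tau e^{3\tau'}B(S(\tau'))\,d\tau'.\tag{9}$$

## 3. Memory, and its decay

We first treat bounded lifetimes, and then arbitrary unbounded ones. The last two subsections lead to the exact asymptotics.

### 3.1. Bounded lifetimes

Suppose that all $\rho_i$ lie in a fixed interval $[\rho_-,\rho_+]\subset(0,1)$. Then $\xi_i\asymp1$ by Lemma 1.

**(a) A universal bound.** If $\eta_{ij}\le\mu\le1$, then (E3) shows that $\mu\ge c/\sqrt N$ and $\max\{z_i,z_j\}\ge1-\mu$. Lemma 1 therefore gives
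$$\frac1N\sum_{i\ne j:\ \eta_{ij}\le\mu}p_{ij}\le C\mu^2,$$
which is trivially true for $\mu>1$ as well. Since $|1-\eta|^t\le e^{-\eta t}+4^{-t}$, we obtain
$$|\Gamma_N(t)|\le K4^{-t}+C\int_0^\infty te^{-t\mu}\mu^2\,d\mu\le Ct^{-2}.$$

**(b) The case $\rho_+^2<\rho_-$.** Order the vertices so that $z_1\le\dots\le z_N$. By (E3), $\rho_i$ equals the mean of $\min\{1,z_iz_j\}$ with weights $p_{ij}$, up to $o(1)$. Taking $i=N$ gives $z_1z_N\le\rho_++o(1)$. Hence $p_{1j}=O(1/N)$ for all $j$.

Let $J=\{1<j<N:z_Nz_j\le1-N^{-1/4}\}$. Every other $j$ with $1<j<N$ has $p_{Nj}\ge cN^{-1/2}$ by (E2), so $|J^c|=O(\sqrt N)$.

For $z\le z_N$, let $\bar w(z)$ be the mean of $(z_j)_{j\in J}$ with weights $x_j/(1-zz_j)^2$. Raising $z$ multiplies these weights by an increasing function of $z_j$, so $\bar w$ is nondecreasing. Also $\bar w\ge z_1$. By (E2),
$$\rho_1=z_1\bar w(z_1)+o(1)\le\bar w(z_N)^2+o(1),\qquad\rho_N\ge z_N\bar w(z_N)-o(1).$$
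For the second relation, note that vertex 1 has negligible weight and that the other vertices outside $J$ can only raise the mean. We conclude that $z_N\le\rho_+/\sqrt{\rho_-}+o(1)$. By (E3), every $\eta_{ij}$ is at least $1-z_N^2$.

**(c) The case $\rho_+^2>\rho_-$.** Let all $k_i=1$, let four vertices have $\rho_i=\rho_+$, and let the others have $\rho_i=\rho_-$. By uniqueness, the parameters are constant on both classes, which we label $+$ and $-$.

We have $p_{++}\le1/3$ and $p_{--}=O(1/N)$. By (E2), $z_+<1$ and $z_-\le1-c$. Hence $p_{+-}=O(1/N)$ and $z_-^2\to\rho_-$. Mixed edges thus have $q/p\le\sqrt{\rho_-}+o(1)$, which stays below $\rho_+$. The constraints of the four vertices then force $p_{++}\ge c$, and (2) gives $\eta_{++}\le\Delta_{++}\le C/\sqrt N$.

**(d) The upper endpoint.** Assume (B), and let $L^*=\operatorname{ess\,sup}L$. Suppose that $\mathbb P(L>L^*-s)\ge cs^3$ for small $s>0$. We claim that $\operatorname{ess\,sup}z<1$, so that $\Gamma$ decays geometrically by (5).

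If the claim fails, then $S(\tau)\uparrow L^*$. Moreover $\kappa<\infty$, because $F_1(z)=b/\xi\le C$. Integrating (9) gives $L^*-S(\tau)\ge ce^{-\tau}W(\tau)$. Consequently $W'=e^{3\tau}B(S)\ge cW^3$ for large $\tau$. Then $W$ blows up in finite time, which is impossible.

To see that the exponent 3 is sharp, fix $\gamma>3$. Take $\xi=1$ and $V(\mu)=(2\mu)^\gamma$ for $\mu\le1/2$, and define $(k,L)$ by (4). By Proposition 2, this is the limit belonging to that law of $(k,L)$. By (6), $\Lambda'\asymp1$ near 1, so $\mathbb P(L>L^*-s)\asymp s^\gamma$. By (5) and (7), $\Gamma(t)\asymp t^{2-2\gamma}$.

**Theorem 3.** *Assume (A), and let all $\rho_i\in[\rho_-,\rho_+]\subset(0,1)$.*

*(i) We have $t_{\rm rel}\le C\sqrt N$, and $|\Gamma_N(t)|\le Ct^{-2}$ for all $t\ge1$.*

*(ii) If $\rho_+^2<\rho_-$, then $\limsup_Nt_{\rm rel}\le\rho_-/(\rho_--\rho_+^2)$. If $\rho_+^2>\rho_-$, there are constraints for which $t_{\rm rel}\ge c\sqrt N$.*

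*(iii) Under (B), $\Gamma$ decays geometrically whenever $\mathbb P(L>L^*-s)\ge cs^3$ for small $s>0$. This statement fails if 3 is replaced by any larger exponent.*

### 3.2. Unbounded lifetimes

Assume (B) with $L$ unbounded. We relate the decay of $\Gamma$ to the moments of $L$.

**(a) Moments imply decay.** Suppose that $\mathbb EL^r<\infty$ for some $r>0$, so that $B(s)\le Cs^{-1-r}$. We have $F_2(1-\mu)\ge V(\mu)/(4\mu^2)$, and the left side of (8) is at least $F_1(1-\mu)V(\mu)$. Together these give
$$V(\mu)^{2+r}\le CF_1(1-\mu)^r\mu^{2+2r}.\tag{10}$$
Now $F_1(z)=\sum_\ell M_\ell z^\ell$ and $\sum_\ell(\ell+1)M_\ell^2=\mathbb Ek$. Cauchy–Schwarz thus gives $F_1(1-\mu)^2\le C\log(2/\mu)$.

Put $\gamma=(2+2r)/(2+r)$. Since $\gamma>1$, inserting this bound in (10) shows that $\kappa=\int(1-w)^{-1}\nu(dw)$ is finite. Using (10) again, $V(\mu)\le C\mu^\gamma$. By (7) and (5),
$$M_\ell\le C\ell^{-\gamma},\qquad\Gamma(t)\le Ct^{2-2\gamma}=Ct^{-2r/(r+2)}.$$

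**(b) Decay implies moments.** Suppose that $\Gamma(t)\le Ct^{-d}$ for some $d>0$, and put $\gamma=1+d/2$. Since $\Gamma(t)\ge t^2M_{2t}^2/2$, we have $M_\ell\le C\ell^{-\gamma}$, and in particular $\kappa<\infty$.

If $d>2$, then $F_2(1)=\sum_\ell(\ell+1)M_\ell$ is finite. Then $L=\Lambda(z)$ is bounded, which is a contradiction.

If $d<2$, then for small $\mu$ we have $\Lambda(1-\mu)\le C\mu^{\gamma-2}$ and $V(\mu)\le CM_{\lfloor1/\mu\rfloor}\le C\mu^\gamma$. By (8), $B(s)\le Cs^{-\gamma/(2-\gamma)}$. Therefore
$$\mathbb P(s<L\le2s)\le2KsB(s)\le Cs^{-2d/(2-d)},$$
and $\mathbb EL^r<\infty$ for all $r<2d/(2-d)$.

The maps $r\mapsto2r/(r+2)$ and $d\mapsto2d/(2-d)$ are inverse to each other, so the two bounds match.

**Theorem 4.** *Assume (A) and (B) with $L$ unbounded, and let $a=\sup\{r\ge0:\mathbb EL^r<\infty\}$. Then*
$$\limsup_{t\to\infty}\frac{\log\Gamma(t)}{\log t}=-\frac{2a}{a+2},$$
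*where the right side is $-2$ if $a=\infty$.*

### 3.3. A nonlocal logistic equation

The exact asymptotics will depend on the bounded solutions $\phi\in C^1(\mathbb R)$ of
$$\phi'=2-u,\qquad u(\tau)=6\int_0^\infty\frac{r^2}{(1+r)^4}\,e^{\phi(\tau-\log r)}\,dr.\tag{11}$$
Equivalently, $u=\mathcal K*e^\phi$, where $\mathcal K(\tau)=6e^{3\tau}/(1+e^\tau)^4$ has integral 2. We show that $\phi=0$. Step (a) is an a priori estimate of the kind used for Wright's delay equation [10]. Steps (b) and (c) adapt Popov's multiplier method [9].

**(a) An upper bound.** Translates of $\phi$ have locally uniform subsequential limits, which again solve (11). To bound $\sup\phi$, we may therefore assume that it is attained at 0. Then $u(0)=2$.

Since $\phi'\le2$, we have $u'=\mathcal K*(\phi'e^\phi)\le2u$. For $s\ge0$ it follows that $u(-s)\ge2e^{-2s}$, and so
$$\phi(-s)\ge\phi(0)-2s+1-e^{-2s}.$$
Inserting this into (11) gives
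$$2\ge\frac{e^{\phi(0)}}4\int_1^\infty e^{1-r^{-2}}\,\frac{24\,dr}{(1+r)^4}.$$
Under the probability density $24(1+r)^{-4}$ on $(1,\infty)$, the mean of $r^{-2}$ is $67-96\log2<1/2$. Jensen's inequality now gives $\sup e^\phi\le8e^{-1/2}<5$.

Put $g=e^\phi-1$. As $\phi/(e^\phi-1)$ is decreasing in $\phi$, we conclude that
$$g\phi\ge\tfrac14(\log5)\,g^2,\qquad\text{where }\tfrac14\log5>\tfrac25.\tag{12}$$

**(b) A multiplier identity.** We have $\phi'=-\mathcal K*g$, so there is a primitive $H$ of $g$ with $\phi=-\mathcal K*H$. As $H$ is Lipschitz, $\mathcal K*H-2H$ is bounded, and hence so is $H$.

Let $\psi(\tau)=e^\tau/(1+e^\tau)^2$ be the logistic density, whose Fourier transform is $\pi\omega/\sinh\pi\omega$. Differentiation shows that $\mathcal K=2\psi-3\psi'+\psi''$. Therefore
$$\phi+2\phi'=-2\psi*H+5\psi'*g-(\psi+2\psi'')*g.\tag{13}$$
The kernel $-(\psi+2\psi'')$ has Fourier transform
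$$(2\omega^2-1)\,\frac{\pi\omega}{\sinh\pi\omega}\le\frac25.\tag{14}$$
To verify this bound, put $v=\pi^2\omega^2$ and use $\sinh(\pi\omega)/(\pi\omega)\ge1+v/6+v^2/120$. It then suffices that
$$v^2/300-(2/\pi^2-1/15)\,v+7/5\ge0.$$
This holds because $(2/\pi^2-1/15)^2<0.136^2<7/375$, so that the discriminant is negative.

**(c) Integration.** Multiply (13) by $g$ and integrate over $I=[-n,n]$. Call a quantity a *boundary term* if it is bounded in $n$, and tends to zero in the case that $g$ and $H$ vanish at $\pm\infty$.

All our kernels decay exponentially. Replacing $g$ or $H$ inside a convolution by its restriction to $I$ thus changes each integral below by a boundary term. The following are boundary terms as well:

- $\int_Ig\phi'$, which equals $[e^\phi-1-\phi]_{-n}^n$;
- $\int_Ig\,(\psi'*g)$, because $\psi'$ is odd;
- $\int_Ig\,(\psi*H)=[H\,(\psi*H)]_{-n}^n-\int_IH\,(\psi'*H)$, for the same reason.

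By Plancherel's theorem and (14), $\int_Ig\phi$ is at most $\frac25\int_Ig^2$ plus a boundary term. In view of (12), $\int_Ig^2$ is itself a boundary term.

In particular $g\in L^2(\mathbb R)$. Being Lipschitz, $g$ vanishes at $\pm\infty$. So do $\phi$ and $\mathcal K*H-2H$, and therefore so does $H$. All boundary terms then tend to zero, which gives $g=0$.

**Lemma 5.** *The only bounded solution of (11) on $\mathbb R$ is $\phi=0$.*

### 3.4. Light tails

We return to finite $N$, under the following assumption.

**(C)** The $(k_i,L_i)$, $i\ge1$, are independent copies of $(k,L)$, where $k$ is bounded away from 0 and $\infty$, and $1<L<\infty$. The function $B$ is continuous. For large $s$ it is twice continuously differentiable with $f=-B'>0$, and $\sigma=B/f$ satisfies $\sigma'(s)\to0$.

The last requirement is the von Mises condition for the Gumbel class. It covers exponential, gamma, Gaussian, Weibull and lognormal tails. It implies that $\sigma(s)=o(s)$, so $L$ is unbounded and has all moments. By §3.2(a), $\kappa<\infty$.

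Since $(\log f)'=-(1+\sigma')/\sigma$, we can define, for large $t$,
$$f(s_t)=t^{-2},\qquad\sigma_t=\sigma(s_t).$$
The derivatives of $\log s_t$ and $\log\sigma_t$ with respect to $\log t$ tend to zero, so both functions are slowly varying. In particular they obey Potter's bounds [2, Theorem 1.5.6]: $\sigma_{t'}/\sigma_t\le C\max\{t'/t,t/t'\}^{1/2}$ for large $t,t'$.

Almost surely, (A) and (B) hold, every empirical moment of the $L_i$ is bounded, and $\max_{i\le N}L_i=N^{o(1)}$. All statements below are almost sure. Lemma 1 gives
$$\xi_i,\,b_i\ge N^{-o(1)},\qquad\#\{i:z_i\ge1-\mu\}\le N^{1+o(1)}\mu^2\quad\text{for }\mu\ge N^{-1/2}.\tag{15}$$
Fix $\delta\in(0,1/8)$.

**(a) Removing the slowest vertices.** Let $D=\{i:z_i\ge1-N^{-1/2+\delta}\}$, so that $|D|\le N^{2\delta+o(1)}$. Put
$$\nu_N=\frac1N\sum_{i\notin D}\xi_i\,\boldsymbol\delta_{z_i},$$
where $\boldsymbol\delta_z$ is the unit mass at $z$. A subscript $N$ marks the functions of §2.5 built from $\nu_N$.

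By Proposition 2, $\nu_N\to\nu$ weakly. Lemma 1 with $s=\mu^{-1/8}$, together with the bounded twelfth empirical moment, gives $V_N(\mu)\le C\mu^{3/2}$. Hence $F_{1,N}\to F_1$ uniformly on $[0,1]$. Also $S_N\to S$ locally uniformly.

**(b) The tail identity for finite $N$.** Call $i$ *good* if $i\notin D$ and $\sum_{j\in D}p_{ij}\le N^{-\delta}$. At most $|D|(1+KN^\delta)\le N^{3\delta+o(1)}$ vertices are not good.

For $i,j\notin D$, including $i=j$, the quantity $\varepsilon$ in (E2) is $O(N^{-2\delta})$. For good $i$ we therefore have
$$k_i=\xi_iF_{2,N}(z_i)+O(N^{-\delta}),\qquad b_i=\xi_iF_{1,N}(z_i)+O(N^{-\delta}).$$
By (15), it follows that $b_i\sim\xi_iF_{1,N}(z_i)$ uniformly, and that $|L_i-\Lambda_N(z_i)|<N^{-\delta/2}$.

Let $B_N(s)=N^{-1}\sum_ib_i\mathbf 1\{L_i>s\}$. Uniformly over all $s$ with $B(s)\ge N^{-1+4\delta}$, we claim that
$$B_N(s\pm N^{-\delta/2})\sim B(s\pm N^{-\delta/2})\sim B(s).$$
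The second relation follows from uniform continuity for bounded $s$. For large $s$ with $B(s)\ge1/N$, it follows from $|(\log B)'|=1/\sigma\le N^{o(1)}$. For the first relation, take the $O(\log N)$ points at which $B$ runs through a geometric sequence with a fixed ratio close to 1. Apply Chernoff's bound and the Borel–Cantelli lemma at these points, and use monotonicity in between.

The vertices that are not good contribute $o(N^{-1+4\delta})$ both to $B_N$ and to integrals of $F_{1,N}$ against $\nu_N$. Since $\Lambda_N$ is strictly increasing, we obtain
$$\int_{(1-e^{-\tau},1)}F_{1,N}\,d\nu_N\sim B(S_N(\tau))\qquad\text{uniformly for }\tau\le\tau^*,\tag{16}$$
where $\tau^*$ is the first $\tau$ with $B(S_N(\tau))=N^{-1+4\delta}$. This $\tau^*$ is finite, because the left side of (16) eventually vanishes. It tends to infinity, because $S_N\to S$.

By (16), the estimate (9) holds for $\nu_N$ on $[1,\tau^*]$, with constants independent of $N$. In steps (c) and (d) we drop the subscript $N$. We also allow $N=\infty$, meaning the measure $\nu$ with $\tau^*=\infty$.

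**(c) Order of magnitude.** For large $\tau\le\tau^*$, put
$$Y=e^{2\tau}f(S),\qquad U=\frac{S'}{\sigma(S)},\qquad R=\frac{e^{-\tau}W}{\sigma(S)},\qquad\vartheta=\sigma'(S).$$
Differentiation gives
$$(\log Y)'=2-(1+\vartheta)U,\qquad R'=Y-R-\vartheta UR.\tag{17}$$
By (9), $c_1R\le U\le c_2R$ for fixed constants $c_1,c_2>0$. Since $B(S)$ is nonincreasing, $Y\le3R$. We show that $Y\asymp1$.

First take $N=\infty$. If $R\to\infty$, then $-(\log B(S))'=U\to\infty$, so $W$ is bounded. By (9), $S$ is then bounded, which contradicts the unboundedness of $L$. Hence there is an $R_0$ such that $R(\tau_0)<R_0$ for arbitrarily large $\tau_0$.

Put $Y_1=\max\{3R_0,12/c_1\}$, and fix such a $\tau_0$ so large that
$$|\sigma'(s)|<\min\{1/2,\ 1/(4c_2Y_1)\}\qquad\text{for }s\ge S(\tau_0)-1.$$
The values of $S$, $R$ and $Y$ at $\tau_0$ converge as $N\to\infty$. The following bounds on $[\tau_0,\tau^*]$ therefore hold uniformly for all large $N\le\infty$.

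By (17), $(\log Y)'\le2-c_1Y/6$, so $Y\le Y_1$. Next, $R'<0$ whenever $R=2Y_1$. Thus $R\le2Y_1$ and $|\vartheta U|\le1/2$. Finally, $\Psi=\log Y-3c_2R$ satisfies
$$\Psi'=2-3c_2Y-(1+\vartheta)U+3c_2R(1+\vartheta U)\ge2-3c_2Y\ge2-Ce^\Psi.$$
So $\Psi$ is bounded below, and $Y\ge e^\Psi\ge c$.

Since $Y\asymp1$, we have $S(\tau)=s_t$ for some $t\asymp e^\tau$. It follows that $V(\mu)\asymp\mu^2\sigma_{1/\mu}$ for $e^{-\tau^*}\le\mu\le e^{-\tau_0}$. For finite $N$, the definition of $\tau^*$ then gives $e^{\tau^*}=N^{1/2-2\delta+o(1)}$. For small $\mu$, Potter's bounds give
$$V(\mu r)\le C\mu^2\sigma_{1/\mu}\max\{r^{3/2},r^{5/2}\}\qquad\text{whenever }\mu r\ge e^{-\tau^*}.\tag{18}$$
For $\mu r\ge e^{-\tau_0}$, this bound holds simply because $V$ is bounded.

**(d) The constant.** Take any sequence of sizes $N$, tending to infinity or equal to infinity, and of times $\hat\tau\to\infty$ with $\tau^*-\hat\tau\to\infty$. By (c), the functions $\log(Y(\hat\tau+\cdot)/\kappa^2)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to a bounded function $\phi$ on $\mathbb R$.

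Fix $\tau$ and put $\mu=e^{-\hat\tau-\tau}$. We have $\Lambda(1-\mu)=\mu^{-o(1)}$ and $\sigma(S(\hat\tau+\tau))\sim\sigma_{1/\mu}$. Hence (6) and (7) give
$$U(\hat\tau+\tau)=\frac{6+o(1)}{\kappa}\int_0^\infty\frac{V(\mu r)}{\mu^2\sigma_{1/\mu}}\,\frac{dr}{(1+(1-\mu)r)^4}+o(1).$$
For fixed $r$, the identity (8) or (16), together with $B=\sigma f$, shows that
$$\frac{V(\mu r)}{\mu^2\sigma_{1/\mu}}\to\kappa\,r^2e^{\phi(\tau-\log r)}.$$
Dominated convergence applies, by (18) for $r\ge1$ and by monotonicity of $V$ for $r\le1$. Passing to the limit in the integrated form of (17), we find that $\phi$ solves (11).

Lemma 5 now gives $\phi=0$. As the sequence was arbitrary, we conclude that
$$V_N(\mu)\sim\kappa\,\mu^2\sigma_{1/\mu}\qquad\text{whenever }\mu\to0\text{ and }\mu\ge\mu_1:=N^{-1/2+3\delta}.\tag{19}$$
For $N=\infty$ the same holds with no lower bound on $\mu$.

**(e) The autocovariance.** Let $t\to\infty$ with $t\le N^{1/2-4\delta}$, so that $\sigma_t^2/t^2\ge N^{-1+8\delta-o(1)}$. Let $\nu^\circ$ be the restriction of $\nu_N$ to $(0,1-\mu_1]$. Its tail function is $V^\circ=(V_N-V_N(\mu_1))_+$.

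By (19), $t^2V^\circ(r/t)/(\kappa\sigma_t)\to r^2$ for every $r>0$. By (18), this ratio is at most $C\max\{r^{3/2},r^{5/2}\}$ for all $r$. Hence (7) shows that $t^2M^\circ_\ell/(\kappa\sigma_t)\to2/\theta^2$ when $\ell/t\to\theta\ge1$. It also bounds this quantity by $C(\ell/t)^{-3/2}$ for all $\ell\ge t$. Therefore
$$\iint\frac{(zw)^t}{(1-zw)^2}\,\nu^\circ(dz)\nu^\circ(dw)\sim\frac{\kappa^2\sigma_t^2}{t^2}\int_1^\infty\frac{4(\theta-1)}{\theta^4}\,d\theta=\frac23\,\frac{\kappa^2\sigma_t^2}{t^2}.\tag{20}$$

We compare the left side with $\Gamma_N(t)$, term by term.

- By (15), pairs containing a vertex with $z_i>1-\mu_1$ contribute at most $N^{-1+6\delta+o(1)}$ to $\Gamma_N(t)$.
- The diagonal terms of (20) total at most $CN^{-1}\int(1-w)^{-2}\nu^\circ(dw)=N^{-1+o(1)}$.
- Pairs with $z_iz_j<1/4$ contribute $O(2^{-t})$ to both expressions.
- For all other pairs, (E2) gives $1-\eta_{ij}=z_iz_j+O(1/(N\mu_1))=z_iz_j+o(1/t)$. Their terms in the two expressions have ratio $1+o(1)$, uniformly.

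The first three contributions are $o(\sigma_t^2/t^2)$. So $\Gamma_N(t)$ has the asymptotics (20).

**(f) The relaxation time.** Take $t=N^{1/2-4\delta}$ and $I=\{j:\mu_1\le1-z_j<1/t\}$. This set carries mass $V^\circ(1/t)=t^{-2+o(1)}\gg1/N$. Fix $i\in I$. By (E2), $\eta_{ij}\le3/t$ for all other $j\in I$, and
$$\sum_{j\in I\setminus\{i\}}p_{ij}(1-p_{ij})\ge c\,\xi_i\,t^2\big(V^\circ(1/t)-C/N\big)\ge N^{-o(1)}.$$
The autocorrelations of these edges are positive, and at least $c$ up to lag $t$. Since the edges are independent,
$$t_{\rm rel}\ge t/3,\qquad\operatorname{Var}\bar k_i(T)\ge N^{-o(1)}\min\{1,t/T\}.$$

Conversely, (E3) and (15) give $t_{\rm rel}\le N^{1/2+o(1)}$. Summing covariances gives $\operatorname{Var}\bar k_j(T)\le C\min\{1,t_{\rm rel}/T\}$ for every $j$. Since $\delta$ can be taken arbitrarily small, we arrive at our main result.

**Theorem 6.** *Under (C), the following hold for almost every sequence of constraints.*

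*(i) For every $\delta>0$ and every sequence $t=t_N\to\infty$ with $t\le N^{1/2-\delta}$,*
$$\Gamma_N(t)\sim\frac23\Big(\frac{\kappa\,\sigma_t}{t}\Big)^2.$$

*(ii) We have $t_{\rm rel}=N^{1/2+o(1)}$, although $\max_iL_i=N^{o(1)}$.*

*(iii) Uniformly in $T\ge1$,*
$$\max_i\operatorname{Var}\bar k_i(T)=N^{o(1)}\min\{1,\sqrt N/T\}.$$

## 4. Illustrations

We let all vertices have the same mean degree, and draw the $L_i$ independently. Theorems 3, 4 and 6 then give the following.

| Law of the mean lifetime $L$ | Degree autocovariance |
|---|---|
| Uniform on a compact interval in $(1,\infty)$ | $\Gamma$ decays geometrically |
| Gaussian with variance $m^2$, conditioned on $L>1$ | $\Gamma_N(t)\sim\kappa^2m^2/(6t^2\log t)$ |
| $L-1$ exponential with mean $m$ | $\Gamma_N(t)\sim2\kappa^2m^2/(3t^2)$ |
| Pareto, $\mathbb P(L>s)=s^{-a}$ | $\limsup_t\log\Gamma(t)/\log t=-2a/(a+2)$ |

The two middle rows hold for $1\ll t\le N^{1/2-\delta}$. They use $\sigma_t^2\sim m^2/(4\log t)$ and $\sigma_t\to m$, respectively. The constant $\kappa$ depends on the whole law of $(k,L)$ through (4), and we have no closed form for it.

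In the exponential case, (7) and (19) show that links of duration $\ell$ are acquired at the limiting rate
$$M_{\ell-1}^2\sim4\kappa^2m^2\,\ell^{-4}.$$
Exponentially distributed vertex means thus produce link durations with a power-law tail.

The constraints themselves do not force this behavior. The chains built from the arrays (3) also satisfy (1), and they have $\eta_{ij}\ge c/(L_iL_j)$. In the exponential case their relaxation time is $O(\log^2N)$, and their degree autocovariance decays faster than any power. The long memory is created by the maximization of entropy.

Finally, the results qualify the $1/T$ decay of variances that underlies the estimator of [6]. Under (C), Theorem 6(iii) shows that, up to factors $N^{o(1)}$, this decay sets in for all vertices only when $T$ reaches $\sqrt N$. For Pareto lifetimes, Theorem 4 and the monotonicity of $\Gamma$ show that the long-run variance $\Gamma(0)+2\sum_{t\ge1}\Gamma(t)$ of the limit is finite if $a>2$ and infinite if $a<2$.
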